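# QUANDA: An Accelerated Dual Method for Distributed Optimization over Time-Varying Graphs with One Bit per Coordinate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smooth and strongly convex distributed optimization over time-varying networks whose links carry finitely many bits. We give a dual method that converges R-linearly under the assumptions made for PANDA, at a rate whose order is optimal among the usual first order methods with real-valued messages. Let $\kappa$ be the condition number, $n$ the number of agents and $\tau$ the mixing time of the network. The method needs $O(\tau\sqrt\kappa)$ rounds per digit of accuracy. If $\kappa\ge\log_2^2(n\tau)$ and the dimension is at least logarithmic in the problem parameters, each agent broadcasts only one bit per coordinate per round.

## I. Introduction

Sensor networks, vehicle networks and learning systems often have to solve an optimization problem whose data are spread over many agents. The links between the agents appear and disappear, and each link has a limited capacity. A method for such a network should be judged both by the number of rounds it needs and by the length of its messages.

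The problem treated here is
$$\min_{\bar x\in\mathbb R^p}\ \sum_{i=1}^n f_i(\bar x),\tag{1}$$
where $f_i$ is $\mu$-strongly convex, has an $L$-Lipschitz gradient and is available to agent $i$ alone. We write $\kappa=L/\mu$. Any $B$ consecutive rounds of averaging are assumed to contract disagreement by a factor $\delta<1$, and we set $\tau=B\lceil 1/(1-\delta)\rceil$.

Linear convergence in this setting was obtained with DIGing [3], which sends two real vectors per round. Maros and Jaldén [1], [2] introduced the dual method PANDA, which sends one. For $B=1$ their theorem gives accuracy $\epsilon$ after $O(\tau^2\kappa^{3/2}\log(1/\epsilon))$ rounds (cf. [4, Table 1]). ADOM [4] and ADOM+ [5] reduced this to $O(\tau\sqrt\kappa\log(1/\epsilon))$, and accelerated gradient tracking with multiple consensus steps [6] attains the same bound for every $B$. This order is optimal for methods whose iterates lie in the span of the computed gradients and received vectors [5, Theorem 2]. Faster rates need more structure, such as slowly varying graphs [7]. All of these methods exchange exact real vectors.

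The study of finite messages goes back to [8]. On a fixed graph, linear convergence survives quantization [9], [10]. In particular, the order of a rate $\lambda$ is preserved with $O(\log(1+1/(1-\lambda)))$ bits per coordinate [10]. A constant number of bits per coordinate, together with one real scalar, gives non-accelerated rates [11], [12]. These schemes encode each message relative to earlier messages of the same sender, which a new neighbor has not heard. Moniqua [13] avoids this memory by modular arithmetic, and its guarantees are sublinear. Work on time-varying graphs includes quantized averaging up to a fixed error [14] and optimization with sparsified real vectors [15]. We know of no published method that attains the optimal rate on time-varying graphs with a constant number of bits per coordinate.

We propose quantized accelerated network dual ascent (QUANDA). With messages of $b$ bits it needs
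$$O\Big(\tau\sqrt\kappa+\frac pb\,\tau(\sqrt\kappa+\ell)\Big)$$
rounds per digit of accuracy, where $\ell$ is a logarithm of the problem parameters. The logarithm is added to $\sqrt\kappa$ and does not multiply it. For ill-conditioned problems, $b=p$ therefore costs only a constant factor compared with the best methods that send real vectors. A variant that uses gradients instead of local minimizations has the same guarantee.

Section II derives the method, and Section III states the assumptions and results. Section IV explains the structure of the proof, and Section V concludes. Complete proofs are in the Appendix.

## II. Algorithm and algorithm intuition

In round $k$ every agent broadcasts one string of $b$ bits. Agent $i$ receives the string of each agent $j$ with $w_{ij}(k)>0$ and knows that weight. It does not need to identify the sender.

Let $f(x)=\sum_i f_i(x_i)$ for $x=(x_1,\dots,x_n)$. Matrices of size $n\times n$ act on the agent index. Let $\Pi=\frac1n\mathbf 1\mathbf 1^T$, $\Pi^\perp=I-\Pi$ and $\mathcal Y=\{y:\Pi y=0\}$. As in [1], we solve the dual problem
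$$\min_{y\in\mathcal Y} f^*(y),\qquad \nabla f_i^*(y_i)=\arg\min_{x_i}\ f_i(x_i)-y_i^Tx_i .\tag{2}$$
Its solution $y^\star$ satisfies $\nabla f^*(y^\star)=x^\star=\mathbf 1\otimes\bar x^\star$, where $\bar x^\star$ solves (1). In the algorithm and its analysis we divide $f$ by $\mu$. Then $f^*$ is $1/\kappa$-strongly convex and has a $1$-Lipschitz gradient.

PANDA applies the projected gradient method to (2). It replaces the unavailable average $\Pi x$ by the tracker of [16],
$$z(k+1)=W(k)z(k)+x(k+1)-x(k).\tag{3}$$
Two difficulties arise when its messages are cut to a few bits per coordinate:

- a small increment $x(k+1)-x(k)$ is hidden inside the much larger vector $z$;
- a value is rounded about $\tau$ times before it has been averaged, and the errors may add up.

We address the first difficulty by changing what is averaged, and the second by changing how it is averaged.

**What is averaged.** Nesterov's method [17] for (2), driven by gradients $x_t$ and started at $\bar y_0=y$, $v_0=0$, is
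$$g_t=\Pi^\perp x_t,\qquad v_{t+1}=\gamma(v_t-g_t/4),\qquad \bar y_{t+1}=\bar y_t-g_t/4+v_{t+1},\tag{4}$$
where $\theta=1/(4\sqrt\kappa)$ and $\gamma=(1-\theta)/(1+\theta)$. Each agent can run this recursion without the projection. Let $c\in\mathbb R^p$ be known to all agents, let $\Delta x_t=x_t-x_{t-1}$ with $x_{-1}=x_0$, and define
$$\zeta_0=(0,0,x_0-\mathbf 1\otimes c),\quad \zeta_{t+1}=A\big(\zeta_t+(0,0,\Delta x_t)\big),\quad A=\begin{pmatrix}1&\gamma&-\frac{1+\gamma}4\\0&\gamma&-\frac\gamma4\\0&0&1\end{pmatrix}.\tag{5}$$
Here $A$ acts on the three components $[\cdot]_1,[\cdot]_2,[\cdot]_3$ of each agent's state, so it commutes with $\Pi$. By induction,
$$\Pi^\perp\zeta_t=(\bar y_t-y,\ v_t,\ \Pi^\perp x_{t-1}).\tag{6}$$
It is therefore enough to maintain an estimate $z_t$ of $\Pi\zeta_t$.

We build $z_t$ from dyadic time intervals, as in the binary counters used for private running sums [18]. Every $2^j$ steps the agents discard their estimates of the last $2^j$ increments and average the combined effect of those increments again. They use $O(j+1)$ bits per coordinate and $O((j+1)\tau)$ rounds to do so. Since $\sum_j (j+1)^22^{-j}<\infty$, all levels together cost a constant multiple of level zero. The whole tracker is averaged, as in (3), only at a top level $J$ that is rarely visited.

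The parameters are
$$\ell=\big\lceil\log_2\big(256\,n\kappa\tau\lceil p/b\rceil\big)\big\rceil,\qquad \Lambda=2^\ell,\qquad m_j=8j+12 .\tag{7}$$
Further, $J$ is the largest integer with $\theta2^J\le J+1$, and $N$ is the least multiple of $2^J$ with $\theta N\ge16\ell$. The *level* $j(t)$ is the largest $j\le J$ such that $2^j$ divides $t$. In particular, $j(0)=J$.

**How it is averaged.** We use three routines. Each takes an input $a=(a_1,\dots,a_n)$ with $a_i$ of dimension at most $3p$, and has a range $\rho$ and a resolution $\nu=\Lambda^{-34}\rho$. An agent with $\|a_i\|>\rho$ *overflows*: it raises a flag and uses the input $0$. The coordinates are cut into $M$ blocks, which are processed one after another; the last block may be shorter than the others. We describe the routines for one block, of dimension $s$.

The first routine uses Kashin's theorem [19], [20], which was applied to gradient compression in [21]. *There is an absolute constant $K_0\ge1$ such that, for every $s$, some matrix $F\in\mathbb R^{s\times2s}$ with $\|F\|\le K_0/\sqrt{2s}$ maps $[-1,1]^{2s}$ onto a set containing the Euclidean unit ball.* The agents fix such matrices in advance.

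*Coarse$_m$.* Put $T=m\tau$, $G=\lceil4^{m+1}K_0^2\rceil$ and $\eta=\nu/((T+1)\sqrt{nM})$. The block size is the largest $s$ with $2s\lceil\log_2(2G+1)\rceil\le b/2$. Let $\lceil u\rceil_\eta$ be the least positive multiple of $\eta$ that is at least $u$. Let $Q$ round each coordinate to one of the two adjacent multiples of $1/G$, without bias and with fresh private coins.

Agent $i$ sets $\sigma_i=\lceil\|a_i\|\rceil_\eta$, writes $a_i=\sigma_iF\alpha_i$ with $\alpha_i\in[-1,1]^{2s}$, and sets $\beta_i=Q(\alpha_i)$. For $T$ rounds it broadcasts $(\sigma_i,\beta_i)$ and updates
$$\sigma_i^+=\Big\lceil\sum_jw_{ij}\sigma_j\Big\rceil_\eta,\qquad \beta_i^+=Q\Big(\sum_j\frac{w_{ij}\sigma_j}{\sigma_i^+}\beta_j\Big).\tag{8}$$
Its output is $\sigma_iF\beta_i$. This combines the dithered consensus of [22] with a ratio normalization like that of push-sum [23].

*Fine$_m$.* The block size is $\lfloor b/(77\ell)\rfloor$. Let $Q'$ round each coordinate towards zero to a multiple of $\Lambda^{-4}\nu/\sqrt s$. For $m\tau$ rounds agent $i$ broadcasts $Q'(a_i)$, and the agents perform the sum-preserving update of [24],
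$$a^+=a+(W-I)Q'(a).\tag{9}$$
The output is the last iterate.

*Agree.* The blocks are as in Fine. Agent $i$ starts with the codeword of $Q'(a_i)$. For $\ell\tau$ rounds it broadcasts the lexicographically largest codeword it has seen. It then decodes the largest one. Flags are flooded in the same way.

**Stages.** The range must shrink as the iterates converge, as in [8], [9], and a rare rounding failure must not cause permanent damage. We therefore work in stages and check the result of each one. Between stages the agents hold a triple $(y,c,R)$, with $c$ and $R$ common to all of them, such that
$$y\in\mathcal Y,\qquad \|\nabla f_i^*(y_i)-c\|\le R\quad\text{for all }i.\tag{10}$$

---

**Algorithm 1: QUANDA**

Pick $y\in\mathcal Y$, $c=0$ and $R=R_0>0$ satisfying (10). Repeat the following stage.

1. Lower all flags. Set $\rho=\Lambda^{16}R$, $\nu=\Lambda^{-18}R$, $y_0=y$, $x_0=\nabla f^*(y)$ and $z_0=\zeta_0$.
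2. For $t=1,\dots,N$, compute $\zeta_t$ from (5). With $j=j(t)$, $t'=t-2^j$ and $d_t=\zeta_t-A^{2^j}\zeta_{t'}$, compute
$$z_t=\begin{cases}A^{2^j}z_{t'}+\mathrm{Coarse}_{m_j}(d_t),& j<J,\\ \mathrm{Fine}_{m_J}\big(A^{2^J}z_{t'}+d_t\big),& j=J,\end{cases}$$
$$y_t=y+[\zeta_t-z_t]_1,\qquad x_t=\nabla f^*(y_t).$$
3. Set $c'=c+\mathrm{Agree}(x_N-\mathbf 1\otimes c)$. Agent $i$ raises its flag if $\|x_{N,i}-c'\|>R/\Lambda$.
4. Flood the flags. If none was raised, *accept* the stage and replace $(y,c,R)$ by $(y_N,c',R/\Lambda)$. Otherwise keep $(y,c,R)$.

---

The output after $k$ rounds is the currently stored $y$, denoted $y(k)$, together with $x(k)=\nabla f^*(y(k))$. If no valid $R_0$ is known, the agents can find one beforehand by doubling a guess and flooding flags.

## III. Convergence Rate

The assumptions on the mixing matrices and on the functions are those of [1] and [3].

**Assumption 1 (Mixing matrices).** The sequence $\{W(k)\}$ is fixed, though unknown to the agents, and has the following properties.

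- (P1) For $i\ne j$, $w_{ij}(k)=0$ unless $i$ and $j$ are linked in round $k$.
- (P2) $W(k)$ is doubly stochastic: it is nonnegative, and its rows and columns sum to one.
- (P3) There are $B\ge1$ and $\delta<1$ with $\|W(k+B-1)\cdots W(k)-\Pi\|\le\delta$ for all $k\ge0$.

**Assumption 2 (Strong convexity and smoothness).** Every $f_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.

We do not require symmetric matrices, positive diagonals, bounded degrees or links that recur.

**Theorem 1 (QUANDA converges R-linearly).** *There is an absolute constant $C$ with the following property. Let Assumptions 1 and 2 hold, let $b\ge C\ell$, and set*
$$\Gamma=\tau\sqrt\kappa+\frac pb\,\tau\big(\sqrt\kappa+\ell\big),\qquad \lambda=\exp\Big(-\frac1{C\Gamma}\Big).$$
*Then every message of Algorithm 1 has at most $b$ bits, and for all $k\ge0$,*
$$\mathbb E\|x(k)-x^\star\|^2\le\mu^{-2}\,\mathbb E\|y(k)-y^\star\|^2\le\Lambda^3R_0^2\,\lambda^{2k}.$$
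*With probability one, both sequences converge at the R-linear rate $O(\lambda^k)$. For $\epsilon\in(0,1)$, the bound $\mathbb E\|x(k)-x^\star\|^2\le\epsilon^2R_0^2$ is reached after $O(\Gamma\log(\Lambda/\epsilon))$ rounds and $O(\sqrt\kappa\log(\Lambda/\epsilon))$ local minimizations per agent.*

For $b\ge p$ we have $\ell\le9+\log_2\kappa+\log_2(n\tau)$, which gives the following consequence.

**Corollary 1.** *If in addition $b\ge p\max\{1,\log_2(n\tau)/\sqrt\kappa\}$, then $\Gamma=O(\tau\sqrt\kappa)$. In particular, one bit per coordinate suffices for this rate when $\kappa\ge\log_2^2(n\tau)$ and $p\ge C\ell$.*

The main cost of PANDA relative to DIGing is its local minimization. That cost can also be removed.

**Theorem 2 (Gradient variant).** *Under the hypotheses of Theorem 1, let $y(0)\in\mathcal Y$ and $\|\nabla f_i(0)-y_i(0)\|\le LR_0$ for all $i$. The variant described in the Appendix accesses $f_i$ only through $\nabla f_i$, sends at most $b$ bits per message, and satisfies*
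$$\max\big\{\mathbb E\|x(k)-x^\star\|^2,\ L^{-2}\,\mathbb E\|y(k)-y^\star\|^2\big\}\le\Lambda^3R_0^2\,\lambda^{2k}.$$
*The remaining conclusions of Theorem 1 hold with gradient evaluations in place of local minimizations.*

In the regime of Corollary 1, the rounds and oracle calls per digit match the lower bounds of [5, Theorems 2 and 3]. Those bounds concern span methods with unrestricted real messages, for $B=1$ and in infinite dimension. This is the sense in which we call the rate optimal. We do not claim a lower bound for arbitrary protocols.

Short messages come with some requirements that PANDA does not have. QUANDA is randomized, so the graphs must not depend on the agents' coins. The agents need an upper bound on $n$, which enters the rate only through $\ell$. Finally, when $\kappa<\log_2^2(n\tau)$, one bit per coordinate gives $O(\tau\log(n\tau))$ rounds per digit rather than $O(\tau\sqrt\kappa)$.

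## IV. Proof Outline

We first record what the routines deliver. The key point is that the word length in Coarse does not depend on $\tau$ or $n$.

**Lemma 1.** *Let $b\ge C\ell$ and $1\le m\le12\ell$. All messages of the three routines fit in $b$ bits, and a flooded flag reaches every agent. If $\|a_i\|\le\rho$ for all $i$, then:*

*(a) Coarse$_m$ takes $O(m\tau(1+pm/b))$ rounds, and*
$$\mathbb E\|\mathrm{Coarse}_m(a)-\Pi a\|^2\le2\cdot4^{-m}\|a\|^2+\nu^2 .$$

*(b) Fine$_m$ takes $O(m\tau(1+p\ell/b))$ rounds, preserves $\Pi a$ exactly, and*
$$\|\mathrm{Fine}_m(a)-\Pi a\|^2\le2\cdot4^{-m}\|\Pi^\perp a\|^2+\nu^2 .$$

*(c) Agree takes $O(\ell\tau(1+p\ell/b))$ rounds and returns the same vector $\hat a$ to all agents. For every vector $w$,*
$$\|\hat a-w\|\le\|a-\mathbf 1\otimes w\|+\nu .$$

Fix a stage that starts from a triple satisfying (10). We analyze an *auxiliary run* with the same coins, in which any call with an overflow returns the exact average of its input. The bounds of Lemma 1 then hold for every call. If the auxiliary run has no overflow, it coincides with the true run.

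For the auxiliary run let $q=1-\theta$, $e_t=z_t-\Pi\zeta_t$, and
$$D=\sum_{t=0}^{N-1}q^{-t}\,\mathbb E\|\Delta x_t\|^2,\qquad S=\sum_{t=0}^{N}q^{-t}\,\mathbb E\|e_t\|^2 .$$
Both sums are finite, because a stage has finitely many possible outcomes. As in [1] and [3] we use a small gain argument, here with the two arrows $S\to D\to S$. We prove the following relations.

- **(A1)** $D\le16S+4\kappa nR^2$, and $q^{-t}\,\mathbb E\|y_t-y^\star\|^2\le66\kappa S+16\kappa^2nR^2$ for $t\le N$.
- **(A2)** $S\le D/32+3(n+1)\Lambda^8R^2$.
- **(A3)** Every stage preserves (10) and is accepted with probability at least $1-\Lambda^{-2}$.
- **(A4)** Every stage takes the same number $K=O(\ell\Gamma)$ of rounds, and $N=O(\ell\sqrt\kappa)$.

The gains $16$ and $1/32$ are absolute constants. This is possible because the tracking error only shifts the point at which an exact gradient is evaluated, and smoothness supplies a negative term in $\|\Delta x_t\|^2$ that pays for the shift. Relations (A1) and (A2) give (A3), and (A3) and (A4) give Theorem 1.

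## V. Conclusions and Further Work

QUANDA improves the rate of PANDA to the optimal order and replaces its real vector by a bit string. For ill-conditioned problems, one bit per coordinate is enough. The same holds for a variant that only evaluates gradients.

The constants were chosen to keep the proof short and are large, and we report no experiments. We do not know whether the additive term $\ell$ in $\Gamma$, or the condition $b\ge C\ell$, can be removed.

## Appendix

### Preliminary bounds

By (P2) and (P3), every product $P$ of $m\tau$ consecutive mixing matrices satisfies
$$\|P-\Pi\|\le\delta^{m\lceil1/(1-\delta)\rceil}\le2^{-m}.\tag{11}$$

Entrywise, $|A|\le I+H$, where $H$ is strictly upper triangular with $H_{12}=1$, $H_{13}=1/2$ and $H_{23}=1/4$. Since $\|H\|\le2$, $\|H^2\|=1/4$ and $H^3=0$,
$$\|A^r\|\le1+2r+r^2/8\le(r+1)^2.\tag{12}$$

Put $h_j=2^{j+1}$. The ratio $2^j/(j+1)$ is nondecreasing, so $\theta2^j\le j+1$ for all $j\le J$. Also $q^{-1}\le4^\theta$, because $\theta\le1/2$. From $\theta 2^J\le J+1\le2^{1+J/2}$ we get $2^J\le64\kappa$. Together with the maximality of $J$, these facts give
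$$q^{-2^j}\le h_j^2\ \ (j\le J),\qquad h_J\le\Lambda,\qquad m_J\le12(J+1)\le12\ell,\qquad (J+1)2^{-J}\le2\theta .\tag{13}$$
It follows that $16\ell\le\theta N\le17\ell$, and hence
$$N+1\le\Lambda^2,\qquad \Lambda^{-34}\le q^N\le\Lambda^{-16},\qquad \sum_{t=1}^Nq^{-t}\nu^2\le R^2.\tag{14}$$

### Proof of Lemma 1

We first bound the effect of repeated unbiased rounding.

**Lemma 2.** *Let $V_0,V_1,\dots$ be deterministic row-stochastic matrices, and let $u(0)$ be a deterministic vector with entries in $[-1,1]\cap G^{-1}\mathbb Z$. If $u(r+1)=Q(V_ru(r))$, then $\operatorname{Var}u_i(r)\le1/G$ for all $i$ and $r$.*

*Proof.* Let $X$ take finitely many values in $G^{-1}\mathbb Z$, and let $\varphi$ be convex. The piecewise linear interpolant $\hat\varphi$ of $\varphi$ on this grid is convex, so
$$\mathbb E\varphi\big(Q(\mathbb EX)\big)=\hat\varphi(\mathbb EX)\le\mathbb E\hat\varphi(X)=\mathbb E\varphi(X).\tag{15}$$
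The function $\psi(u,u')=uu'+|u-u'|/(2G)$ is convex in each argument. Condition on $u=u(r)$ and write $V=V_r$. Let $Y$ and $Y'$ be independent roundings of $(Vu)_i$ and $(Vu)_{i'}$. Applying (15) to each argument in turn gives
$$\mathbb E\psi(Y,Y')\le\sum_{j,j'}V_{ij}V_{i'j'}\,\psi(u_j,u_{j'}).$$
For $i\ne i'$, the left side is $\mathbb E\psi(u_i(r+1),u_{i'}(r+1))$. This is also true for $i=i'$. Indeed, $Y$ takes two adjacent grid values with probabilities $\pi$ and $1-\pi$, so
$$\mathbb E\psi(Y,Y')=(\mathbb EY)^2+\pi(1-\pi)/G^2=\mathbb EY^2=\mathbb E\psi(Y,Y).$$
The matrices $\Psi_r=\big(\mathbb E\psi(u_i(r),u_{i'}(r))\big)_{i,i'}$ therefore satisfy $\Psi_{r+1}\le V_r\Psi_rV_r^T$ entrywise. With $P=V_{r-1}\cdots V_0$,
$$\mathbb Eu_i(r)^2\le(P\Psi_0P^T)_{ii}\le(Pu(0))_i^2+1/G.$$
Since $\mathbb Eu(r)=Pu(0)$, the lemma follows. ∎

*Part (a).* Consider one block, and let $P$ be the product of the $T$ mixing matrices used for it. Given the input, the scales $\sigma_i$ are deterministic. By (8),
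$$\mathbb E[\sigma_i^+\beta_i^+\mid\beta]=\sum_jw_{ij}\sigma_j\beta_j .$$
The output therefore has mean $Pa$, and by (11) its squared bias is at most $4^{-m}\|a\|^2$.

The weights $w_{ij}\sigma_j/\sigma_i^+$ are nonnegative with row sums at most one. They become row-stochastic after we add a fictitious agent whose value is always zero. So all coefficients stay in $[-1,1]$, and Lemma 2 applies to each coefficient, conditionally on the initial rounding. The initial rounding adds variance at most $1/(4G^2)$. Each final coefficient thus has variance at most $2/G$, and
$$\mathbb E\|\sigma_iF(\beta_i-\mathbb E\beta_i)\|^2\le2K_0^2\sigma_i^2/G\le\tfrac12\,4^{-m}\sigma_i^2 .$$
The final scales satisfy $\sigma_i\le\sum_jP_{ij}\|a_j\|+(T+1)\eta$. Since $\|P\|\le1$,
$$\sum_i\sigma_i^2\le2\|a\|^2+2\nu^2/M.$$
The mean squared error of the block is therefore at most $2\cdot4^{-m}\|a\|^2+\nu^2/M$. Summing over the blocks gives the stated bound.

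A coefficient takes $O(m)$ bits, so the block size is of order $b/m$ and $M=O(1+pm/b)$. A scale is a multiple of $\eta$ not exceeding $2\rho$. It takes $O(\log(\rho/\eta))=O(\ell)$ bits, which fit in the other half of the message when $C$ is large enough.

*Part (b).* The average is preserved because $\mathbf 1^T(W-I)=0$. Put $\nu'=\Lambda^{-4}\nu$ and $T=m\tau\le\Lambda^2$. The update (9) can be written as
$$a^+=Wa+(W-I)(Q'(a)-a).$$
The last term has norm at most $2\nu'$ at each agent, and stochastic matrices do not increase $\max_i\|a_i\|$. Each agent therefore stays within $2T\nu'$ of its unquantized iterate. In particular, its norm stays below $2\rho$.

The $s$ integers that describe $Q'(a_i)$ then have mean absolute value at most $2\rho/\nu'=2\Lambda^{38}$. With a sign bit and the Elias gamma code, an integer $u$ takes at most $2\log_2(1+|u|)+2$ bits. By concavity the message takes at most $(76\ell+6)s\le77\ell s\le b$ bits.

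There are $M\le1+462\ell p/b$ blocks, so $nM\le\Lambda^2$. The total deviation from the unquantized iterates is at most $2T\nu'\sqrt{nM}\le\nu/2$. Applying (11) to each block gives
$$\|\mathrm{Fine}_m(a)-\Pi a\|\le2^{-m}\|\Pi^\perp a\|+\nu/2,$$
and squaring proves the claim.

*Part (c).* By (11), all entries of a product of $\ell\tau$ consecutive mixing matrices are at least $1/n-1/\Lambda>0$. There is thus a time-respecting path from every agent to every other, and all agents learn the largest codeword. The same argument applies to flags. Each block of $\hat a$ is within $\nu'$ of the corresponding block of some $a_i$. Hence
$$\|\hat a-w\|\le\|a-\mathbf 1\otimes w\|+\sqrt M\nu'\le\|a-\mathbf 1\otimes w\|+\nu .\qquad∎$$

### Proof of (A1)

We combine Nesterov's potential [17] with the treatment of gradients at shifted points in [25]. Let $\bar y_t,v_t\in\mathcal Y$ be given by (4), driven by the computed vectors $x_t$. By (6), $y_t-\bar y_t=-[e_t]_1$, so $\|y_t-\bar y_t\|\le\|e_t\|$.

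Put $u_t=\bar y_t-v_t$ and $\hat y_t=\bar y_t+v_t/\theta$. Then (4) becomes
$$u_{t+1}=\bar y_t-\frac{g_t}4,\qquad \hat y_{t+1}=q\hat y_t+\theta\bar y_t-\frac{g_t}{4\theta},\qquad \bar y_t=\frac{u_t+\theta\hat y_t}{1+\theta}.$$
With $y_{-1}=y_0$, define the affine functions
$$\phi_t(w)=f^*(y_t)+x_t^T(w-y_t)-f^*(y^\star)$$
and the potential
$$\Phi_t=\phi_{t-1}(u_t)+\|u_t-y_{t-1}\|^2+2\theta^2\|\hat y_t-y^\star\|^2 .$$
By smoothness, the first two terms add up to at least $f^*(u_t)-f^*(y^\star)\ge\|u_t-y^\star\|^2/(2\kappa)$. Since $2\theta^2=1/(8\kappa)$ and $\bar y_t$ is a convex combination of $u_t$ and $\hat y_t$,
$$\|\bar y_t-y^\star\|^2\le8\kappa\Phi_t .\tag{16}$$
By (10), $\|g_0\|\le\sqrt nR$. Strong convexity on $\mathcal Y$ then gives
$$\|y_0-y^\star\|\le\kappa\sqrt nR,\qquad \Phi_0\le\big(\tfrac\kappa2+\tfrac\kappa8\big)\|g_0\|^2\le\kappa nR^2.\tag{17}$$

We now bound $\Phi_{t+1}$. The vector
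$$\theta(q\hat y_t+\theta\bar y_t-y^\star)=\bar y_t-qu_t-\theta y^\star$$
lies in $\mathcal Y$, so its inner product with $g_t$ equals $\phi_t(\bar y_t)-q\phi_t(u_t)-\theta\phi_t(y^\star)$. Expanding the square and using convexity,
$$\begin{aligned}2\theta^2\|\hat y_{t+1}-y^\star\|^2\le{}&2\theta^2\big(q\|\hat y_t-y^\star\|^2+\theta\|\bar y_t-y^\star\|^2\big)\\&-\phi_t(\bar y_t)+q\phi_t(u_t)+\theta\phi_t(y^\star)+\tfrac18\|g_t\|^2 .\end{aligned}$$
Moreover, $\phi_t(u_{t+1})=\phi_t(\bar y_t)-\frac14\|g_t\|^2$ and $\|u_{t+1}-y_t\|^2\le\frac18\|g_t\|^2+2\|e_t\|^2$. Adding these three relations yields
$$\Phi_{t+1}\le q\big[\phi_t(u_t)+2\theta^2\|\hat y_t-y^\star\|^2\big]+\theta\big[\phi_t(y^\star)+2\theta^2\|\bar y_t-y^\star\|^2\big]+2\|e_t\|^2 .$$

Strong convexity gives $\phi_t(y^\star)\le-8\theta^2\|y_t-y^\star\|^2$, so the second bracket is at most $4\theta^2\|e_t\|^2$. For the first bracket, convexity and smoothness [17, Theorem 2.1.5] give $\phi_t(y_{t-1})\le\phi_{t-1}(y_{t-1})-\frac12\|\Delta x_t\|^2$. Therefore
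$$\phi_t(u_t)-\phi_{t-1}(u_t)\le-\tfrac12\|\Delta x_t\|^2+\Delta x_t^T(u_t-y_{t-1})\le\|u_t-y_{t-1}\|^2-\tfrac14\|\Delta x_t\|^2 .$$
We conclude that
$$\Phi_{t+1}\le q\big(\Phi_t-\tfrac14\|\Delta x_t\|^2\big)+3\|e_t\|^2 .$$
Divide by $q^{t+1}$, use $3/q\le4$, and sum. For every $t\le N$,
$$q^{-t}\,\mathbb E\Phi_t+\tfrac14\sum_{r<t}q^{-r}\,\mathbb E\|\Delta x_r\|^2\le\kappa nR^2+4S.$$
Taking $t=N$ gives the first claim. The second follows from (16), which implies $\|y_t-y^\star\|^2\le16\kappa\Phi_t+2\|e_t\|^2$. ∎

### Proof of (A2)

If $j=j(t)<J$, let $\xi_t=\mathrm{Coarse}_{m_j}(d_t)-\Pi d_t$, so that $e_t=A^{2^j}e_{t'}+\xi_t$. If $j(t)=J$, let $\xi_t=e_t$. Define
$$S_j=\sum_{0\le t\le N,\ j(t)=j}q^{-t}\,\mathbb E\|\xi_t\|^2,\qquad \varepsilon_j=2\cdot4^{-m_j}=2^{-7}h_j^{-16}.$$

Follow the chain $t,t',t'',\dots$ up to its first index of level $J$. Then $e_t=\sum_rA^{t-r}\xi_r$, where $r$ runs over the chain. The levels increase strictly along the chain, and an index $r$ of level $j$ satisfies $0\le t-r<2^j$. By (12), (13) and the Cauchy–Schwarz inequality with $\sum_j1/h_j\le1$,
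$$q^{-t}\|e_t\|^2\le\sum_rh_{j(r)}^7\,q^{-r}\|\xi_r\|^2 .$$
An index of level $j$ belongs to at most $h_j$ chains. Hence
$$S\le\sum_{j=0}^Jh_j^8S_j.\tag{18}$$

For $t\ge1$ of level $j$, (5) gives $d_t=\sum_{r=t'}^{t-1}A^{t-r}(0,0,\Delta x_r)$. By (12), (13) and Cauchy–Schwarz,
$$q^{-t}\|d_t\|^2\le h_j^7\sum_{r=t'}^{t-1}q^{-r}\|\Delta x_r\|^2 .$$
The intervals $[t',t)$ of one level are disjoint, so
$$\sum_{1\le t\le N,\ j(t)=j}q^{-t}\,\mathbb E\|d_t\|^2\le h_j^7D.\tag{19}$$
For $j<J$ we apply Lemma 1(a), conditionally on the coins used before each call. With (14) and (19) this gives
$$S_j\le\varepsilon_jh_j^7D+R^2 .$$

At level $J$ we have $\Pi z_t=\Pi\zeta_t$, by induction from $z_0=\zeta_0$ and Lemma 1(b). The input $a$ of Fine therefore satisfies $\Pi a=\Pi\zeta_t$ and $\Pi^\perp a=A^{2^J}e_{t'}+\Pi^\perp d_t$. Lemma 1(b) gives
$$\|e_t\|^2\le2\varepsilon_J\big(h_J^4\|e_{t'}\|^2+\|d_t\|^2\big)+\nu^2 .$$
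Since $\|e_0\|^2\le nR^2$, summation yields
$$S_J\le2\varepsilon_Jh_J^6S_J+2\varepsilon_Jh_J^7D+(n+1)R^2 .$$
As $2\varepsilon_Jh_J^6\le1/2$, we get $S_J\le4\varepsilon_Jh_J^7D+2(n+1)R^2$. Substituting in (18) and using $\sum_{j<J}h_j^8\le h_J^8\le\Lambda^8$,
$$S\le4D\sum_j\varepsilon_jh_j^{15}+3(n+1)\Lambda^8R^2\le D/32+3(n+1)\Lambda^8R^2.\qquad∎$$

### Proof of (A3)

A rejected stage changes nothing. An accepted stage has no overflow, so $\Pi z_N=\Pi\zeta_N$ and $y_N\in\mathcal Y$. The test in step 3 is the remaining part of (10) for the new triple.

To bound the probability of rejection, consider the auxiliary run. Since $n\kappa\le\Lambda/256$, relations (A1) and (A2) give
$$S\le\Lambda^9R^2/16,\qquad D\le2\Lambda^9R^2,\qquad q^{-t}\,\mathbb E\|y_t-y^\star\|^2\le5\kappa\Lambda^9R^2 .$$
Write $\|X\|_{\rm rms}=(\mathbb E\|X\|^2)^{1/2}$. By (14),
$$\max\big\{\|y_N-y^\star\|_{\rm rms},\ \|y_{N-1}-y^\star\|_{\rm rms},\ \|e_N\|_{\rm rms}\big\}\le\Lambda^{-3}R.\tag{20}$$

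By (5), (12) and (14), both $\|\zeta_t\|_{\rm rms}$ and $\|d_t\|_{\rm rms}$ are at most
$$(N+1)^2\big(\sqrt nR+\sqrt{ND}\big)\le\Lambda^{10}R.$$
Since $z_{t'}=\Pi\zeta_{t'}+e_{t'}$, each input of Fine has rms norm at most
$$\Lambda^2(\Lambda^{10}+\Lambda^5)R+\Lambda^{10}R\le\Lambda^{13}R.$$
The input of Agree has norm at most $\|y_N-y^\star\|+\|y_0-y^\star\|+\sqrt nR$, so its rms norm is at most $\Lambda R$ by (17) and (20). There are $N+1\le\Lambda^2$ calls and $\rho=\Lambda^{16}R$. By Markov's inequality, the probability of any overflow is at most $\Lambda^{-4}$.

Finally, Lemma 1(c) with $w=\bar x^\star-c$ gives $\|c'-\bar x^\star\|\le\|x_N-x^\star\|+\nu$. Hence
$$\max_i\|x_{N,i}-c'\|\le2\|y_N-y^\star\|+\nu .$$
The right side has rms norm at most $3\Lambda^{-3}R$, so the test fails with probability at most $9\Lambda^{-4}$. Outside an event of probability $10\Lambda^{-4}\le\Lambda^{-2}$, the true run equals the auxiliary run and is accepted. ∎

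### Proof of (A4)

The schedule of calls does not depend on the data or on the coins, and $N\le68\ell\sqrt\kappa$. There are $N/2^{j+1}$ calls at each level $j<J$. By Lemma 1 they take
$$O\Big(N\tau\sum_j2^{-j}m_j(1+pm_j/b)\Big)=O\big(\ell\tau\sqrt\kappa\,(1+p/b)\big)$$
rounds in total. There are $N/2^J$ calls of Fine, and $m_JN/2^J\le24\theta N=O(\ell)$ by (13). These calls, Agree and the flooding of the flags take $O(\ell\tau(1+p\ell/b))$ rounds together. The sum is $O(\ell\Gamma)$. ∎

### Proof of Theorem 1

The message length is covered by Lemma 1 and (13). Let $R_r$ be the radius after $r$ stages. By (A3),
$$\mathbb ER_{r+1}^2\le2\Lambda^{-2}\,\mathbb ER_r^2\le\Lambda^{-1}\,\mathbb ER_r^2 .$$
After $k$ rounds, $r=\lfloor k/K\rfloor$ stages are complete. With $\mu=1$, (17) gives
$$\mathbb E\|x(k)-x^\star\|^2\le\mathbb E\|y(k)-y^\star\|^2\le\Lambda^{2-r}R_0^2\le\Lambda^3R_0^2\,2^{-k\ell/K}.$$
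By (A4) we can choose the absolute constant $C$ so that $2^{-\ell/K}\le\lambda^4$. Undoing the normalization proves the mean square bound.

The same estimate shows that $\sum_k\lambda^{-2k}\|y(k)-y^\star\|^2$ has finite expectation. It is therefore finite with probability one, which gives the R-linear rate. Finally, $2+\lceil2\log_2(1/\epsilon)/\ell\rceil$ stages give accuracy $\epsilon$, and (A4) converts this into the stated numbers of rounds and minimizations. ∎

### Proof of Theorem 2

Divide $f$ by $L$, and replace (10) by the conditions $y\in\mathcal Y$ and $\|\nabla f_i(c)-y_i\|\le R$ for all $i$. The outputs are $x(k)=\mathbf 1\otimes c$ and $y(k)=y$. By strong convexity and smoothness, their errors are at most $\kappa\sqrt nR$ and $(1+\kappa)\sqrt nR$ respectively. Both are at most $\Lambda R$.

Within a stage, set $x_0=\mathbf 1\otimes c$ and $y_{-1}=y_0=\nabla f(x_0)$, and use
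$$z_0=\zeta_0=(0,0,y_0-y),\qquad \zeta_{t+1}=A\big(\zeta_t+(0,0,y_t-y_{t-1})\big),$$
$$x_t=x_0+[z_t]_1,\qquad y_t=\nabla f(x_t).$$
The updates of $z_t$ and $c'$ are unchanged. The new dual candidate is $y'=y+[\zeta_N-z_N]_3$, and the test is $\|\nabla f_i(c')-y_i'\|\le R/\Lambda$. In an accepted stage $\Pi z_N=\Pi\zeta_N$, so $y'\in\mathcal Y$ and the invariant is preserved.

Now $\Pi\zeta_t$ is the state of the recursion (4) for minimizing $f$ over the range of $\Pi$, and $x_t$ is within $\|e_t\|$ of its query point. The proof of (A1) used only the following facts:

- the objective is $1/\kappa$-strongly convex with a $1$-Lipschitz gradient;
- the gradients are orthogonally projected onto the feasible subspace;
- the shifts are at most $\|e_t\|$;
- the first projected gradient has norm at most $\sqrt nR$.

All four hold here. Thus (A1), (A2), (20) and the overflow bound hold with the roles of $x$ and $y$ exchanged. For the input of Agree we use $\|x_N-x_0\|\le\|x_N-x^\star\|+\kappa\sqrt nR$.

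Since $[\zeta_N]_3=y_{N-1}-y$, we have $y'=\Pi^\perp y_{N-1}-[e_N]_3$. Using $y^\star=\nabla f(x^\star)\in\mathcal Y$ and Lemma 1(c),
$$\max_i\|\nabla f_i(c')-y'_i\|\le\|x_N-x^\star\|+\nu+\|x_{N-1}-x^\star\|+\|e_N\| .$$
The right side has rms norm at most $4\Lambda^{-3}R$. A stage is therefore rejected with probability at most $17\Lambda^{-4}\le\Lambda^{-2}$. Relation (A4) is unchanged, and the proof of Theorem 1 completes the argument. ∎

## References

[1] M. Maros, J. Jaldén, "PANDA: A dual linearly converging method for distributed optimization over time-varying undirected graphs," arXiv:1803.08328, 2018.

[2] M. Maros, J. Jaldén, "A geometrically converging dual method for distributed optimization over time-varying graphs," arXiv:1810.05760, 2018.

[3] A. Nedić, A. Olshevsky, W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," *SIAM J. Optim.*, vol. 27, 2017.

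[4] D. Kovalev, E. Shulgin, P. Richtárik, A. Rogozin, A. Gasnikov, "ADOM: Accelerated decentralized optimization method for time-varying networks," arXiv:2102.09234, 2021.

[5] D. Kovalev, E. Gasanov, P. Richtárik, A. Gasnikov, "Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks," arXiv:2106.04469, 2021.

[6] H. Li, Z. Lin, "Accelerated gradient tracking over time-varying graphs for decentralized optimization," arXiv:2104.02596, 2021.

[7] D. Dvinskikh et al., "Accelerated consensus and decentralized optimization over slowly varying networks," arXiv:2609.33824, 2026.

[8] J. N. Tsitsiklis, Z.-Q. Luo, "Communication complexity of convex optimization," *J. Complexity*, vol. 3, 1987.

[9] S. Magnússon, H. Shokri-Ghadikolaei, N. Li, "On maintaining linear convergence of distributed learning and optimization under limited communication," arXiv:1902.11163, 2019.

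[10] N. Michelusi, G. Scutari, C.-S. Lee, "Finite-bit quantization for distributed algorithms with linear convergence," arXiv:2107.11304, 2021.

[11] D. Kovalev, A. Koloskova, M. Jaggi, P. Richtárik, S. U. Stich, "A linearly convergent algorithm for decentralized optimization: Sending less bits for free!" arXiv:2011.01697, 2020.

[12] X. Liu, Y. Li, R. Wang, J. Tang, M. Yan, "Linear convergent decentralized optimization with compression," arXiv:2007.00232, 2020.

[13] Y. Lu, C. De Sa, "Moniqua: Modulo quantized communication in decentralized SGD," arXiv:2002.11787, 2020.

[14] A. Nedić, A. Olshevsky, A. Ozdaglar, J. N. Tsitsiklis, "On distributed averaging algorithms and quantization effects," arXiv:0711.4179, 2007.

[15] Y. Chen, A. Hashemi, H. Vikalo, "Decentralized optimization on time-varying directed graphs under communication constraints," arXiv:2005.13189, 2020.

[16] M. Zhu, S. Martínez, "Discrete-time dynamic average consensus," *Automatica*, vol. 46, 2010.

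[17] Y. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*, Springer, 2004.

[18] C. Dwork, M. Naor, T. Pitassi, G. N. Rothblum, "Differential privacy under continual observation," *Proc. STOC*, 2010.

[19] B. S. Kashin, "Diameters of some finite-dimensional sets and classes of smooth functions," *Izv. Akad. Nauk SSSR Ser. Mat.*, vol. 41, 1977.

[20] Y. Lyubarskii, R. Vershynin, "Uncertainty principles and vector quantization," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[21] M. Safaryan, E. Shulgin, P. Richtárik, "Uncertainty principle for communication compression in distributed and federated learning and the search for an optimal compressor," *Information and Inference*, vol. 11, 2022.

[22] T. C. Aysal, M. J. Coates, M. G. Rabbat, "Distributed average consensus with dithered quantization," *IEEE Trans. Signal Process.*, vol. 56, 2008.

[23] D. Kempe, A. Dobra, J. Gehrke, "Gossip-based computation of aggregate information," *Proc. FOCS*, 2003.

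[24] P. Frasca, R. Carli, F. Fagnani, S. Zampieri, "Average consensus on networks with quantized communication," *Int. J. Robust Nonlinear Control*, vol. 19, 2009.

[25] O. Devolder, F. Glineur, Y. Nesterov, "First-order methods of smooth convex optimization with inexact oracle," *Math. Program.*, vol. 146, 2014.
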